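# Multiple Sample Splitting Recovers the Variance but Not the Tails: Sharp Critical Values After Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the debiased lasso over many sample splits is meant to recover the precision that a single split gives up. We ask whether this recovery survives at the small significance levels used in multiple testing. Let $q$ be the fraction of the sample used for selection, and suppose that selection inflates the variance of the target coefficient by a factor of at most $1/(1-r^2)$. For $q\le 1/2$, the limiting variance is at most that of a full-sample fit of the least favorable model. The tails are instead governed by the larger factor $\nu^2=1+qr^2/(1-q)$. We show that the worst-case critical value is

$$\nu z_\alpha-(1+o(1))\sqrt{2(\nu^2-1)\log z_\alpha}\qquad(\alpha\to0).$$

Thus a nominal level $\alpha$ can have true size $\alpha^{1/\nu^2+o(1)}$, which is nearly $\sqrt\alpha$ for equal halves and highly correlated covariates. The proof rests on a new dimension-free bound, sharp to second order, for the Gaussian perimeter of a smoothed set. The failure occurs for the lasso with the usual variance estimator, even under selection consistency, and it can drive the familywise error rate of Holm's procedure to one. We also give a corrected test that is valid for any selection rule with the screening property.

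## 1 Introduction

Genetic association studies test many coefficients at once, so their conclusions depend on tail probabilities far below 0.05. When covariates outnumber subjects, one way to obtain such tests is to select a model on one subsample and fit it on the other. Vazquez and Nan (2023) do this for generalized linear models (GLMs), fitting with the refined debiased lasso of Xia et al. (2023) and averaging over many splits. They prove asymptotic normality, recommend multiplicity corrections for exploratory use, and apply the procedure of Holm (1979) to a group of SNPs. We ask how much of the gain from averaging remains at the levels that such corrections require. Three lines of work bear on this question without settling it.

Firstly, the central limit theorems for averaged splitting estimators concern fixed levels (Fei et al., 2019; Wang et al., 2020; Fei and Li, 2021; Vazquez and Nan, 2023; Fava, 2025). They assume that the fitted model, or an average over fitted models, settles down. They do not describe the rare samples on which it settles on a spurious variable.

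Secondly, recent work that dispenses with stability concentrates on second moments. The Hoeffding decomposition gives variance identities and sharp mean square bounds for cross-validation (O'Connell and Speiser, 2026; arXiv:2612.42377; arXiv:2612.41595). Berman et al. (2026) compute the variance inflation of cross-fitting at a tie between two treatments.

Lastly, there are rules for combining splits that remain valid under arbitrary dependence (Rüschendorf, 1982; Meinshausen et al., 2009; DiCiccio et al., 2020). Asymptotically they give the average the critical value of a single split. Splits of one sample are far from arbitrarily dependent, so these rules might seem wasteful. Guo and Shah (2025) learn the dependence by subsampling, which requires a stable limiting null distribution.

Our contributions are as follows.

For the main question, we determine the worst-case critical value to second order (Theorem 4). Its leading term lies strictly between the full-sample value and the single split value. It approaches the latter as the selected covariates become collinear with the target. In that limit, averaging recovers all of the lost variance and none of the lost tail exponent.

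For the upper bound, we prove a Gaussian inequality of independent interest (Theorem 3). It shows that a bound of Bakry and Ledoux (1996) has the best leading constant for small sets, and it identifies the next term. The proof borrows two tools that Eldan and Lee (2018) and Lehec (2016) used for Talagrand's convolution conjecture: Föllmer's drift and the semiconvexity of the logarithm of a smoothed function.

For practice, we give a critical value with the optimal leading term that holds in any dimension (Theorem 2). We also show that the lasso with the customary variance estimator does exhibit the failure (Theorem 5).

## 2 Methods

### 2.1 Notation

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent observations from a common GLM with canonical link, unit dispersion and cumulant function $A$. The vector $x_i$ contains an intercept and $p$ covariates. The true coefficient vector $\beta^0$ has support $S_0$, and the target is $\beta_1^0$. Write

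$$\psi_i=\{y_i-A'(x_i^T\beta^0)\}x_i,\qquad \Sigma=E\psi_i\psi_i^T .$$

A prespecified set $S$, containing the intercept and the target, belongs to every fitted model. For a model $\mathcal M\supseteq S$, let $\eta_{\mathcal M}$ be the target's column of $\Sigma_{\mathcal M}^{-1}$, padded with zeros, and let $\sigma_{\mathcal M}^2=\eta_{\mathcal M}^T\Sigma\eta_{\mathcal M}$. On $\mathcal M$, the vector $\Sigma\eta_{\mathcal M}$ agrees with the target's coordinate vector, so

$$\eta_{\mathcal M}^T\Sigma\,\eta_S=\sigma_S^2. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm, $\phi$ for the standard normal density, and $z_\alpha$ for the upper $\alpha$ normal quantile. Constants $C$ may change from line to line.

### 2.2 The debiased lasso after multiple sample splitting

Fix $q\in(0,1)$ and put $n_1=qn$ and $n_2=n-n_1$. A split $b$ divides the sample into $\mathcal D_{1,b}$ and $\mathcal D_{2,b}$ of these sizes. For each split:

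1. use $\mathcal D_{1,b}$ to select a model $\widehat S_b\supseteq S$;
2. on $\mathcal D_{2,b}$, fit the lasso in that model, take one Newton step with the exact inverse Hessian, and call the target coordinate $\widetilde\beta_b$.

Some splits are degenerate. We therefore truncate $\widetilde\beta_b$ to $[-2K,2K]$, with $K$ as in Section 3, and set it to zero when it is undefined.

Let $E_*$, $\mathrm{Var}_*$ and $\mathrm{Cov}_*$ refer to a uniformly random split, given the data, and let $v_{b,i}$ indicate that $i\in\mathcal D_{2,b}$. The estimator and its nonparametric delta method variance (Efron, 2014) are

$$\widehat\beta_1=E_*\widetilde\beta_b,\qquad \widehat V=\frac{n(n-1)}{n_1^2}\sum_{i=1}^n\mathrm{Cov}_*(v_{b,i},\widetilde\beta_b)^2 .$$

The usual Monte Carlo correction to $\widehat V$ is exponentially small when all splits are used, and we omit it.

The indicators have covariance matrix $\frac{n_1n_2}{n(n-1)}(I-\mathbf 1\mathbf 1^T/n)$. If $\Pi$ denotes least squares projection onto them, it follows that

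$$\widehat V=\frac{n_2}{n_1}\mathrm{Var}_*(\Pi\widetilde\beta_b)\le\frac{n_2}{n_1}\mathrm{Var}_*(\widetilde\beta_b). \tag{2}$$

### 2.3 Variance inflation

Let $\sigma^2$ be an upper bound on $\sigma^2_{\mathcal M}$ over the models that may be selected. Define

$$r^2=1-\frac{\sigma_S^2}{\sigma^2},\qquad \nu^2=1+\frac{qr^2}{1-q},\qquad T_n=\frac{\sqrt n\,(\widehat\beta_1-\beta_1^0)}{\sigma}.$$

When selection adds at most one covariate, $r$ can be taken as the largest absolute partial correlation between the target and a candidate, computed from $\Sigma$. In these units, a full-sample fit of a model with variance $\sigma^2$ has critical value $z_\alpha$. A single split has critical value $z_\alpha/\sqrt{1-q}$.

### 2.4 The Gaussian splitting experiment

Let $X$ and $N$ be independent standard normal vectors, and put

$$Y=\sqrt q\,X+\sqrt{1-q}\,N,\qquad Z=\sqrt{1-q}\,X-\sqrt q\,N .$$

Then $Y$ and $Z$ are independent and standard normal. The vectors $X$, $Y$ and $Z$ represent the standardized scores of the full, selection and estimation samples. The vector $N$ represents the choice of split. This is the randomization scheme studied by Rasines and Young (2023).

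For a selection rule $\mathsf S(Y)$, set $U(Y)=\Sigma^{1/2}\eta_{\mathsf S(Y)}/\sigma$ and

$$g(X,N)=\frac{\langle U(Y),Z\rangle}{\sqrt{1-q}},\qquad T(X)=E(g\mid X),\qquad \mathsf V(X)=\mathrm{Var}(g\mid X).$$

## 3 Theoretical Results

We make the following assumptions, with constants $K\ge1$ and $\bar s$ that do not depend on $n$.

1. The quantities $|y_i|$, $\|x_i\|_\infty$, $\|\beta^0\|_1$ and $\sigma$ are at most $K$. The penalty level in step 2 is $O(n^{-2/5})$.
2. For every model $\mathcal M$ of size at most $\bar s$, the eigenvalues of $\Sigma_{\mathcal M}$ lie in $[1/K,K]$.
3. With probability $1-o(1/n)$, the model $\widehat S_b$ is *admissible*: it contains $S\cup S_0$, has size at most $\bar s$, and satisfies $\sigma_{\widehat S_b}\le\sigma$.

These assumptions allow $p\gg n$ and place no stability requirement on the selection rule. To obtain a limiting distribution we add one more.

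4. The distribution of the data, $p$ and $\sigma$ are fixed, and $\Sigma$ is nonsingular. With $Y_{n,b}=(n_1\Sigma)^{-1/2}\sum_{i\in\mathcal D_{1,b}}\psi_i$, we have $P\{\widehat S_b\ne\mathsf S(Y_{n,b})\}\to0$. Here $\mathsf S$ takes admissible values and is locally constant outside a Lebesgue null set.

Assumption 4 says that selection depends asymptotically on the training score. The bounds derived under it are uniform in $p$.

**Theorem 1.** (Limiting distribution and variance.) *Under Assumptions 1–4, with $X_n=(n\Sigma)^{-1/2}\sum_i\psi_i$,*

$$T_n=T(X_n)+o_p(1),\qquad \frac{n\widehat V}{\sigma^2}\le\frac{1-q}{q}\,\mathsf V(X_n)+o_p(1).$$

*The functions $T$ and $\mathsf V$ are continuous. The limit $T(X)$ has mean zero and variance at most $1-r^2+r^2\max_{k\ge0}(k+1)q^k$. This bound equals one when $q\le1/2$.*

The variance bound is the Gaussian counterpart of the cross-validation calculations cited above, and we include it for contrast. Judged by variance, selection on half of the sample costs nothing.

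**Theorem 2.** (A valid critical value.) *Under Assumptions 1–3, for every $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}P\{T_n\ge\nu\,\phi(z_\alpha)/\alpha\}\le\alpha .$$

The same bound holds for $-T_n$. A 95% interval therefore has half-width $2.34\,\nu\sigma/\sqrt n$. At $q=1/2$ this is shorter than the single split half-width $2.77\,\sigma/\sqrt n$ whenever $r^2<0.4$. As $\alpha\to0$ we have $\phi(z_\alpha)/\alpha=z_\alpha+o(1)$, so the corrected interval is eventually shorter for every $r<1$.

To find out how much of the factor $\nu$ is necessary, we need the following inequality. Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. For a Borel set $\mathcal A$, let $h_{\mathcal A}(y)=P(X\in\mathcal A\mid Y=y)$.

**Theorem 3.** (Largest perimeter of a smoothed set.) *For fixed $q\in(0,1)$, as $\alpha\to0$,*

$$\sup_{d\ge1}\ \sup_{\gamma_d(\mathcal A)=\alpha}\frac1\alpha\int|\nabla h_{\mathcal A}|\,d\gamma_d=\sqrt{\frac q{1-q}}\Big\{z_\alpha-(1+o(1))\sqrt{2q\log z_\alpha}\Big\}.$$

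The reverse isoperimetric inequality of Bakry and Ledoux (1996) bounds the left side by $\sqrt{q/(1-q)}\,\{z_\alpha+o(1)\}$. Half-spaces give only $\sqrt q\,\{z_\alpha+o(1)\}$.

Let $c_\alpha(q,r)$ be the supremum of the upper $\alpha$ quantile of $T(X)$. The supremum is over all GLMs and selection rules satisfying Assumptions 1–4 with the given $q$ and $r$, for any $p$, $K$ and $\bar s$.

**Theorem 4.** (Sharp critical value.) *For fixed $q,r\in(0,1)$, as $\alpha\to0$,*

$$c_\alpha(q,r)=\nu z_\alpha-(1+o(1))\sqrt{2(\nu^2-1)\log z_\alpha}.$$

*The lower bound is attained in logistic regression by one step of forward selection.*

Inverting this expansion shows that the worst-case size of the test $T_n>z_\alpha$ is $\alpha^{1/\nu^2+o(1)}$. Theorem 2 thus has the optimal leading term. The second term shows that the structure of sample splitting does permit an unbounded improvement on Theorem 2, but only one of order $\sqrt{\log\log(1/\alpha)}$.

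## 4 Example: The Lasso with Correlated Proxies

A *block* consists of a target $x_1$ and $M$ proxies

$$r x_1-\sqrt{1-r^2}\,w_k,\qquad k=1,\dots,M,$$

where $x_1,w_1,\dots,w_M$ are independent random signs. This resembles a SNP together with markers in linkage disequilibrium with it.

The response follows a logistic model with $\beta^0=0$. We select with the lasso, leaving the intercept and the targets unpenalized, at the penalty level

$$\lambda=\frac{\sqrt{1-r^2}\;\tau}{2\sqrt{n_1}}.$$

Throughout this section $\nu^2=1+qr^2/(1-q)$.

**Theorem 5.** (Failure of the Wald test.) *Fix $q,r\in(0,1)$.*

*(a) Take one block, so that $p=M+1$. Suppose that $\log p/(\log n)^2\to\infty$ and $\log p\le n^{1/5}$, and let $\tau=\sqrt{2\log p}+2\log n$. Then $P(\widehat S_b=S)\to1$ and $\widehat\beta_1/\widehat V^{1/2}\to N(0,1)$ in distribution. Nevertheless, at the level $\alpha_n=p^{-\kappa}$ with $\kappa=(1-q+qr^2)^2/(qr^2)$,*

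$$P\big(\widehat\beta_1>z_{\alpha_n}\widehat V^{1/2}\big)\ge\alpha_n^{1/\nu^2+o(1)} .$$

*(b) Take $m$ independent blocks, and put all $m$ targets in $S$. There are choices of $M$ and of $\tau\asymp\sqrt{\log p}$, depending on $m$, for which Holm's procedure applied to the $m$ two-sided Wald tests satisfies*

$$\lim_{m\to\infty}\liminf_{n\to\infty}P(\text{at least one false rejection})=1$$

*at every fixed nominal level.*

The mechanism is the winner's curse. Occasionally one proxy has so large a chance association with the response that almost every split selects it. The average then reduces to the naive full-sample fit of a model chosen on the same data. The splits agree with one another, so $\widehat V$ gives no warning. A single split avoids the problem because its estimation sample plays no part in selection.

## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

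Berman, R., Zhang, W. W. and Zhao, H. (2026). Valuing winners: when and how to correct for selection bias in randomized experiments. arXiv:2605.18887.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer.

DiCiccio, C. J., DiCiccio, T. J. and Romano, J. P. (2020). Exact tests via multiple data splitting. *Statist. Probab. Lett.* 166.

Efron, B. (2014). Estimation and accuracy after model selection. *J. Amer. Statist. Assoc.* 109.

Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.* 167.

Fava, B. (2025). Training and testing with multiple splits: a central limit theorem for split-sample estimators. arXiv:2511.04957.

Fei, Z. and Li, Y. (2021). Estimation and inference for high dimensional generalized linear models: a splitting and smoothing approach. *J. Mach. Learn. Res.* 22.

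Fei, Z., Zhu, J., Banerjee, M. and Li, Y. (2019). Drawing inferences for high-dimensional linear models: a selection-assisted partial regression and smoothing approach. *Biometrics* 75.

Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. *J. R. Stat. Soc. B* 87.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. *Scand. J. Statist.* 6.

Lehec, J. (2016). Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup. *Ann. Fac. Sci. Toulouse Math.* 25.

Meinshausen, N., Meier, L. and Bühlmann, P. (2009). P-values for high-dimensional regression. *J. Amer. Statist. Assoc.* 104.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

O'Connell, N. S. and Speiser, J. L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

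Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.* 14.

Vazquez, O. and Nan, B. (2023). Debiased lasso after sample splitting for estimation and inference in high dimensional generalized linear models. arXiv:2302.14218.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Wang, J., He, X. and Xu, G. (2020). Debiased inference on treatment effect in a high-dimensional model. *J. Amer. Statist. Assoc.* 115.

Xia, L., Nan, B. and Li, Y. (2023). Debiased lasso for generalized linear models with a diverging number of covariates. *Biometrics* 79.

arXiv:2612.41595. The variance of cross-validation in the proportional regime: exact laws and critical learners.

arXiv:2612.42377. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels.

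## Appendix A. Proof of Theorem 1: Limiting distribution and variance

Let $T_{n,b}=\sqrt n(\widetilde\beta_b-\beta_1^0)/\sigma$. Put $\eta_b=\eta_{\widehat S_b}$ if $\widehat S_b$ is admissible, and $\eta_b=\eta_S$ otherwise.

**Lemma 1.** *Under Assumptions 1–3,*

$$T_{n,b}-\frac{\sqrt n}{\sigma n_2}\sum_{i\in\mathcal D_{2,b}}\eta_b^T\psi_i\to0\quad\text{in }L^2 .$$

*Proof.* Condition on $\mathcal D_{1,b}$ and on an admissible selected model $\mathcal M$. Put $\delta_n=n^{-2/5}$. By Hoeffding's inequality, outside an event of probability $Ce^{-cn^{1/5}}$, the average score at $\beta^0$ has norm at most $\delta_n$ and the average Hessian is within $\delta_n$ of $\Sigma_{\mathcal M}$.

The response is bounded, so $A'''$ is bounded. The loss is therefore strongly convex on a fixed ball around $\beta^0_{\mathcal M}$. Since the penalty is $C\delta_n$-Lipschitz, the lasso lies within $C\delta_n$ of $\beta^0_{\mathcal M}$. A Taylor expansion of the Newton step gives

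$$\widetilde\beta_b-\beta^0_1=n_2^{-1}\sum_{i\in\mathcal D_{2,b}}\eta_b^T\psi_i+O(\delta_n^2),$$

and $\sqrt n\,\delta_n^2\to0$. The excluded events have probability $o(1/n)$, and on them both terms in the lemma are $O(\sqrt n)$. ∎

We now prove the theorem. Define

$$N_{n,b}=\{nq(1-q)\Sigma\}^{-1/2}\sum_i(1-v_{b,i}-q)\psi_i .$$

The standardized scores of the two subsamples are obtained from $(X_n,N_{n,b})$ by the formulas of Section 2.4. Lemma 1 and Assumption 4 thus give $T_{n,b}-g(X_n,N_{n,b})\to0$ in $L^2$.

For two independent random splits $b$ and $b'$, the selection samples share $\{q^2+o_p(1)\}n$ observations. Hence $(X_n,N_{n,b},N_{n,b'})$ converges to three independent standard normal vectors, and all its moments are bounded.

Let $f$ be $g$ or $g^2$, and put $\bar f(x)=Ef(x,N)$. The function $f$ is continuous almost everywhere, and $\bar f$ is continuous because it is a Gaussian smoothing. Therefore

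$$E\{E_*f(X_n,N_{n,b})-\bar f(X_n)\}^2=E\big[\{f(X_n,N_{n,b})-\bar f(X_n)\}\{f(X_n,N_{n,b'})-\bar f(X_n)\}\big]\to0 .$$

This gives $T_n=T(X_n)+o_p(1)$ and $\mathrm{Var}_*(T_{n,b})=\mathsf V(X_n)+o_p(1)$. The bound on $\widehat V$ follows from (2).

Next let $U_0=\Sigma^{1/2}\eta_S/\sigma$. By (1), $U=U_0+ru$, where $u\perp U_0$ and $|u|\le1$, and $|U_0|^2=1-r^2$. Let $X_0$ be the coordinate of $X$ along $U_0$. Then

$$T=a_0X_0+a_1G,\qquad G=E\{\langle u(Y),Z\rangle\mid X\}, \tag{3}$$

where

$$a_0=\sqrt{1-r^2},\qquad a_1=\frac r{\sqrt{1-q}},\qquad a_0^2+a_1^2=\nu^2 .$$

Given $X_0$, we may average $u$ over the coordinate of $N$ along $U_0$. This leaves a field of norm at most one on $U_0^\perp$. Consequently, *any bound on $G$ that holds for all fields with $|u|\le1$ also holds conditionally on $X_0$.*

For any such field, $EG=0$. Gaussian integration by parts gives

$$G=\sqrt{1-q}\,\{\langle\bar u(X),X\rangle-\operatorname{div}\bar u(X)\},\qquad \bar u(X)=E\{u(Y)\mid X\}.$$

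The expression in braces has second moment at most $E|\bar u|^2+E\|\nabla\bar u\|_F^2$ (Nualart, 2006, Proposition 1.3.1). If $u=\sum_ku_k$ is the Hermite expansion, then $\bar u=\sum_kq^{k/2}u_k$, and this bound equals $\sum_k(k+1)q^kE|u_k|^2$. Applying these facts conditionally on $X_0$ in (3) completes the proof. ∎

## Appendix B. Proof of Theorem 2: A valid critical value

Define

$$L_b=\frac1{\sigma\sqrt n}\sum_{i=1}^n\eta_S^T\psi_i+\frac{\sqrt n}{\sigma n_2}\sum_{i\in\mathcal D_{2,b}}(\eta_b-\eta_S)^T\psi_i .$$

Each observation belongs to a fraction $n_2/n$ of the estimation samples. Lemma 1 therefore gives $T_n-E_*L_b\to0$ in $L^2$.

Given $\mathcal D_{1,b}$, the terms of $L_b$ indexed by $\mathcal D_{2,b}$ are independent, centered and $O(n^{-1/2})$. By (1), their total variance is at most $(1-q)(1-r^2)+r^2/(1-q)$. The terms indexed by $\mathcal D_{1,b}$ are also independent, centered and $O(n^{-1/2})$, with total variance $q(1-r^2)$. These two quantities add to $\nu^2$.

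A sum of independent centered variables bounded by $\epsilon$ is within $C\epsilon$, in Wasserstein distance, of the normal law with the same variance (Chen et al., 2011, Chapter 3). Apply this first to $\mathcal D_{2,b}$ and then to $\mathcal D_{1,b}$. Increasing a normal variance increases the expectation of a convex function. With $\xi\sim N(0,1)$, Jensen's inequality then gives

$$E(T_n-\nu z_\alpha)_+\le E(L_b-\nu z_\alpha)_++o(1)\le\nu E(\xi-z_\alpha)_++o(1).$$

Finally, $E(\xi-z_\alpha)_+=\alpha\{\phi(z_\alpha)/\alpha-z_\alpha\}$, and Markov's inequality gives the result. ∎

## Appendix C. Proof of Theorem 3: Perimeter of a smoothed set

Write $\alpha=e^{-z^2/2}$, so that $z=z_\alpha+o(1)$. Let $Q=P(\cdot\mid X\in\mathcal A)$. Differentiating the Gaussian kernel gives

$$\nabla h_{\mathcal A}(y)=\sqrt{\frac q{1-q}}\;E\big(Z\,1_{\{X\in\mathcal A\}}\mid Y=y\big).$$

For every field with $|u|\le1$, and $G$ as in (3), it follows that

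$$E(G\mid X\in\mathcal A)\le E_Q\big|E_Q(Z\mid Y)\big|=\sqrt{\frac{1-q}q}\,\frac1\alpha\int|\nabla h_{\mathcal A}|\,d\gamma_d . \tag{4}$$

**Lemma 2.** *Let $D=z-E_Q|E_Q(Z\mid Y)|$. Then $D\ge0$. For every $\epsilon>0$ there is $z_0=z_0(q,\epsilon)$ such that $D\ge(1-\epsilon)\sqrt{2q\log z}$ whenever $z\ge z_0$.*

*Proof.* The idea is that a small deficit $D$ forces the log likelihood ratio to increase steeply along most lines, which in turn forces its mean to be large.

*Step 1: the drift.* Let $W$ be a standard Brownian motion in $\mathbb R^d$, with filtration $(\mathcal F_t)$. Represent

$$X=W_1,\qquad Y=W_q/\sqrt q,\qquad Z=(W_1-W_q)/\sqrt{1-q}.$$

For $t<1$ define

$$f_t(x)=\alpha^{-1}P(W_1\in\mathcal A\mid W_t=x),\qquad F_t=\log f_t(W_t),\qquad \mu_t=\sqrt{1-q}\;\nabla\log f_t(W_t),$$

and put $F_1=z^2/2$. On $\mathcal F_t$, the density of $Q$ is $e^{F_t}$. Hence

$$E_QF_q\ge0,\qquad Q(F_q<-x)\le e^{-x}. \tag{5}$$

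Differentiating the kernel gives $E_Q(W_1-W_t\mid\mathcal F_t)=(1-t)\mu_t/\sqrt{1-q}$. In particular, $\mu_q=E_Q(Z\mid Y)$. Conditioning on $W_1$ leaves Brownian bridges unchanged, so

$$E_Q(W_{t'}-W_t\mid\mathcal F_t)=\frac{(t'-t)\mu_t}{\sqrt{1-q}}\qquad(t<t'\le1).$$

It follows that $(\mu_t)_{t<1}$ is a $Q$-martingale.

*Step 2: consequences of a small deficit.* A law with mean $a$ has relative entropy at least $|a|^2/(2v)$ with respect to $N(0,vI)$. Applied to the conditional law of $W_{t'}-W_t$, this gives

$$E_Q(F_{t'}-F_t)\ge\frac{t'-t}{2(1-q)}E_Q|\mu_t|^2 .$$

Fix $s\in(q,1)$. Add these inequalities for the intervals $(q,s)$ and $(s,1)$, and use the martingale property:

$$2E_QF_q+\frac{1-s}{1-q}E_Q|\mu_s-\mu_q|^2\le z^2-E_Q|\mu_q|^2 .$$

The left side is nonnegative, so $E_Q|\mu_q|^2\le z^2$ and $D\ge0$. The right side is at most $z^2-(z-D)^2\le2zD$. Therefore

$$E_QF_q\le zD,\qquad E_Q|\mu_s-\mu_q|^2\le CzD,\qquad E_Q(|\mu_q|-z)^2\le2zD. \tag{6}$$

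We may assume that $D\le\sqrt{2q\log z}$. Fix a small $\delta>0$. In the rest of the proof, constants and $o(1)$ terms depend only on $q$, $s$ and $\delta$.

Let $e=\mu_s/|\mu_s|$, with a fixed unit vector used if $\mu_s=0$. Then $\langle\mu_q,e\rangle\ge|\mu_q|-2|\mu_s-\mu_q|$. By (5), (6) and Chebyshev's inequality, the event

$$\mathcal B=\{\langle\mu_q,e\rangle<(1-\delta)z\}\cup\{F_q<-\log z\}$$

satisfies $Q(\mathcal B)\le C\sqrt{\log z}/z$.

*Step 3: most lines contain a good point far to the left.* Under $Q$, as under $P$,

$$W_q=(q/s)W_s+\varrho\,\xi,\qquad\varrho^2=q(s-q)/s,$$

where $\xi$ is standard normal and independent of $W_s$. The direction $e$ is a function of $W_s$. Write $\xi=we+\xi^\perp$ and condition on $\mathcal G=\sigma(W_s,\xi^\perp)$. Then $W_q$ moves along a line in direction $e$, indexed by $w\sim N(0,1)$.

Put $\ell=(1-\delta)\sqrt{2\log z}$. For large $z$, the interval $[-\ell-1,-\ell]$ has normal probability at least $z^{-1+\delta}$. By Markov's inequality, $Q(\mathcal B\mid\mathcal G)<z^{-1+\delta}$ with probability at least $1-Cz^{-\delta}\sqrt{\log z}$. Every line for which this holds contains a point $w_0\in[-\ell-1,-\ell]$ at which $\mathcal B$ does not occur.

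*Step 4: growth along a line.* Shifting the Gaussian kernel and applying Jensen's inequality gives

$$\log f_q(x+h)\ge\log f_q(x)+\langle\nabla\log f_q(x),h\rangle-\frac{|h|^2}{2(1-q)} .$$

Apply this at $w_0$ with $h=\varrho(w-w_0)e$. On each line from Step 3, and for all $|w|\le\sqrt\ell$,

$$F_q\ge\frac{\varrho}{\sqrt{1-q}}(1-\delta)\,z\,(\ell-\sqrt\ell)-C\log z .$$

This inequality therefore holds with $Q$-probability $1-o(1)$. By (5), the negative part of $F_q$ has mean at most one. The first bound in (6) now yields

$$D\ge\frac{E_QF_q}z\ge(1-o(1))(1-\delta)^2\frac{\varrho}{\sqrt{1-q}}\sqrt{2\log z}.$$

As $s\to1$ we have $\varrho^2\to q(1-q)$. Choosing $s$ near one and $\delta$ near zero proves the lemma. ∎

For the lower bound we work in $\mathbb R^M$. Let $H$ be either of the following:

- the *threshold statistic* $\sum_kZ_k1_{\{|Y_k|>\tau\}}$;
- the *capped statistic*, which retains only the term with the largest $|Y_k|$.

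The capped statistic has the form $\langle u(Y),Z\rangle$ with $|u|\le1$.

**Lemma 3.** *Let $t$ be large, and let $\ell$ equal $\sqrt{2\log t}$ or $3\sqrt{\log t}$. Put*

$$\tau=\sqrt q\,t-\sqrt{1-q}\,\ell,\qquad M=\lfloor t^{-4}e^{\tau^2/2}\rfloor .$$

*There are disjoint events $E_1,\dots,E_M$, determined by $X$, such that*

$$P\Big(\bigcup_kE_k\Big)\ge t^{-6}\exp\Big\{-\tfrac12\big(\sqrt{1-q}\,t+\sqrt q\,\ell\big)^2\Big\}.$$

*On $E_k$ we have $X_k\ge t$ and $E(|H-Z_k|\mid X)\le C$. For the second choice of $\ell$, we also have $E\{(H-Z_k)^2\mid X\}\le C/t$ on $E_k$.*

*Proof.* Let $\Gamma_k=\sum_{j\ne k}(1+|Z_j|)1_{\{|Y_j|>\tau\}}$. Since $M\,P(|Y_1|>\tau)\le t^{-4}$ and $Z$ is independent of $Y$, we have $E\Gamma_k^2\le Ct^{-4}$. Define

$$E_k=\{t\le X_k\le t+1\}\cap\{E(\Gamma_k^2\mid X)\le t^{-3}\}.$$

The two conditions are independent, and the second has probability at least $1/2$. If $X_j\ge t$ for some $j\ne k$, then $E(\Gamma_k^2\mid X)\ge1/2$, so the events are disjoint.

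Their total probability is at least $cMt^{-1}e^{-t^2/2}$. The stated bound follows from $t^2-\tau^2\le(\sqrt{1-q}\,t+\sqrt q\,\ell)^2$.

On $E_k$, we have $Y_k>\tau$ unless $N_k\le-\ell$. For either statistic,

$$|H-Z_k|\le|Z_k|1_{\{N_k\le-\ell\}}+(1+|Z_k|)\Gamma_k,\qquad |Z_k|\le t+1+|N_k| .$$

Given $X$, the variables $Z_k$ and $\Gamma_k$ are independent, so the second term has conditional second moment at most $C/t$. The first term has conditional mean at most $(t+1)e^{-\ell^2/2}+1$ and conditional second moment at most $Ct^2e^{-\ell^2/2}$. Both claims follow. ∎

We can now prove Theorem 3. Lemma 2 and (4) give the upper bound.

For the lower bound, use the capped statistic with $\ell=\sqrt{2\log t}$, and choose $t$ so that $\sqrt{1-q}\,t+\sqrt q\,\ell=z-1$. For large $z$, the union of the $E_k$ has probability greater than $\alpha$. Let $\mathcal A$ be a subset of this union with probability exactly $\alpha$. On $\mathcal A$,

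$$G=E(H\mid X)\ge\sqrt{1-q}\,t-C\ge z-\sqrt{2q\log z}-C.$$

Inequality (4) completes the proof. ∎

## Appendix D. Proof of Theorem 4: Sharp critical value

*Upper bound.* Apply (4) and Lemma 2 to $\mathcal A=\{G\ge t\}$. If this set has probability $e^{-z^2/2}>0$, then $t\le z-D$, and in particular $z\ge t$. For $t\ge z_0$ we conclude that

$$P(G\ge t)\le\exp\Big[-\tfrac12\big\{t+(1-\epsilon)\sqrt{2q\log t}\big\}^2\Big],$$

uniformly in the field and the dimension.

For large $\theta$, put $\Delta=(1-\epsilon)\sqrt{2q\log(\theta/4)}$. Then

$$Ee^{\theta G}\le e^{\theta^2/4}+\theta\int_{\theta/4}^\infty e^{\theta t-(t+\Delta)^2/2}\,dt\le3\theta\,e^{\theta^2/2-\theta\Delta}.$$

As noted after (3), this also holds conditionally on $X_0$. Now let $\alpha=e^{-z^2/2}$ and $\theta=a_1z/\nu$. By (3),

$$Ee^{zT/\nu}\le3\theta\exp(z^2/2-za_1\Delta/\nu).$$

Markov's inequality gives

$$P(T\ge\nu z-a_1\Delta+1)\le3\theta e^{-z/\nu}\alpha\le\alpha$$

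for large $z$. Since $a_1^2q=\nu^2-1$ and $\epsilon$ is arbitrary, the upper bound follows.

*Lower bound.* Take one block from Section 4. Write the linear predictor as $\gamma_0+\gamma_1x_1+\sum_k\omega_kw_k$. In these coordinates the information matrix is $I/4$, and

$$\beta_1=\gamma_1+\frac r{\sqrt{1-r^2}}\sum_k\omega_k . \tag{7}$$

Thus $\sigma_S^2=4$, and a model with one proxy has variance $\sigma^2=4/(1-r^2)$. The inflation parameter is therefore $r$.

Let the rule add the proxy with the largest absolute score statistic, provided that this statistic exceeds $\tau$. The score statistics equal the corresponding coordinates of $Y_{n,b}$ up to sign and $o_p(1)$, so Assumptions 1–4 hold. Let the index $0$ denote the score coordinate of $x_1$. By (7),

$$g=\frac{\sqrt{1-r^2}\,Z_0+rH}{\sqrt{1-q}},\qquad T=a_0X_0+a_1E(H\mid X), \tag{8}$$

where $H$ is the capped statistic.

Given a large $\zeta$, choose $t$ in Lemma 3 so that $\sqrt{1-q}\,t+\sqrt q\,\ell=a_1\zeta/\nu$. Consider the event

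$$\mathcal E_\zeta=\{X_0\ge a_0\zeta/\nu\}\cap\bigcup_kE_k .$$

By independence and Lemma 3,

$$P(\mathcal E_\zeta)\ge\zeta^{-8}e^{-\zeta^2/2},\qquad T\ge\nu\zeta-a_1\sqrt q\,\ell-C\quad\text{on }\mathcal E_\zeta . \tag{9}$$

Take $\ell=\sqrt{2\log t}$ and $\zeta=z-1$. Then $P(\mathcal E_\zeta)>\alpha$ for large $z$, and hence

$$c_\alpha(q,r)\ge\nu z-\sqrt{2(\nu^2-1)\log z}-C. \qquad ∎$$

## Appendix E. Proof of Theorem 5: Results for the lasso

In the coordinates of (7), the lasso penalty is $\tau\sum_k|\omega_k|/(2\sqrt{n_1})$.

**Part (a).** Fix $\delta>0$ and put

$$t=\frac{\tau+2\log n}{\sqrt q},\qquad t_0=(1+\delta)\,\frac{(1-q)\sqrt{1-r^2}}r\,t .$$

Let $P_0$ be the null law. Let $P_k$ be the logistic model with $\gamma_1=2t_0/\sqrt n$, $\omega_k=2t/\sqrt n$, and all other coordinates zero. Write $\mathcal M_0=S$, and let $\mathcal M_k$ be $S$ together with proxy $k$.

*Selection.* We claim that $P_k(\widehat S_b\ne\mathcal M_k)=o(1/n)$ for each $k\ge0$. We use the witness argument of Wainwright (2009).

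Fit the lasso on $\mathcal D_{1,b}$ restricted to $\mathcal M_k$. As in Lemma 1, outside an event of probability $Ce^{-cn^{1/5}}$ its coefficients are $O(n^{-2/5})$. Its residuals are then at most $1/2+Cn^{-2/5}$ in absolute value.

These residuals are independent of every $w_j$ with $j\ne k$, and $\tau^2n^{-2/5}\to0$. By Hoeffding's inequality, the probability that some such $w_j$ has an average score of magnitude at least $\tau/(2\sqrt{n_1})$ is at most

$$Cpe^{-\tau^2/2}\le Ce^{-2(\log n)^2}.$$

Otherwise, the restricted fit is the unique solution of the full lasso problem.

It remains to show, for $k\ge1$, that proxy $k$ is selected. If the fitted $\omega_k$ were zero, a Taylor expansion would make its average score equal to

$$n_1^{-1}\sum_{i\in\mathcal D_{1,b}}\{y_i-E_k(y_i\mid x_i)\}w_{ik}+\frac{\tau+2\log n}{2\sqrt{n_1}}+O(n^{-4/5}).$$

The first term exceeds $-\log n/(2\sqrt{n_1})$ with probability at least $1-e^{-(\log n)^2/2}$. The score would then exceed the penalty level, which contradicts optimality. This proves the claim.

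*The Wald statistic.* Under $P_k$, Lemma 1 now applies with the fixed vector $\eta_{\mathcal M_k}$. By (2), $\widehat V^{1/2}$ is a seminorm of the function $b\mapsto\widetilde\beta_b$, and the remainder in Lemma 1 contributes $o_p(n^{-1/2})$ to it. For the linear term, $n\widehat V$ is exactly the sample variance of the $\eta_{\mathcal M_k}^T\psi_i$. Hence

$$\frac{n\widehat V}{\sigma^2_{\mathcal M_k}}\to1\quad\text{in probability},\qquad \frac{\widehat\beta_1-\beta_1(P_k)}{\widehat V^{1/2}}\to N(0,1).$$

The case $k=0$ gives the first two assertions.

For $k\ge1$, equation (7) gives

$$\widehat\beta_1/\widehat V^{1/2}=(1+o_p(1))\big(\sqrt{1-r^2}\,t_0+rt\big).$$

At $\delta=0$, the last factor is $t(1-q+qr^2)/r=(1+o(1))z_{\alpha_n}$. For $\delta>0$, the test therefore rejects with $P_k$-probability tending to one.

*Change of measure.* Since $A''\le1/4$, the log likelihood ratio $\log(dP_k/dP_0)$ has $P_k$-mean at most $(t_0^2+t^2)/2$. Its variance is $O(t^2)$. Let $R_k$ be the event on which all of the following hold:

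- the test rejects;
- more than half of the splits select $\mathcal M_k$;
- $\log(dP_k/dP_0)\le(1+\delta)(t_0^2+t^2)/2$.

The events $R_1,\dots,R_M$ are disjoint, and $P_k(R_k)\to1$ uniformly in $k$. Thus

$$P_0(\text{reject})\ge\tfrac12M\exp\{-(1+\delta)(t_0^2+t^2)/2\}.$$

Here $\log M=(1+o(1))qt^2/2$. At $\delta=0$,

$$t_0^2+(1-q)t^2=\frac{t^2(1-q+qr^2)^2}{r^2\nu^2}=(1+o(1))\frac{z_{\alpha_n}^2}{\nu^2}.$$

Letting $\delta\to0$ proves (a).

**Part (b).** Choose $\delta>0$ with $1+\delta<\nu$, and put $\zeta=(1+\delta)\sqrt{2\log m}/\nu$. Choose $t$, $\tau$ and $M$ as in Appendix D, now with $\ell=3\sqrt{\log t}$. Then $\tau^2\asymp\log m\asymp\log p$.

Hold $m$ fixed and let $n\to\infty$. The lasso estimate is $O_p(n^{-1/2})$, and the information matrix in the coordinates of (7) is $I/4$. The optimality conditions therefore show that, with probability tending to one, a proxy is selected exactly when its coordinate of $Y_{n,b}$ exceeds $\tau$ in absolute value. So Theorem 1 applies to each target.

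The first two conclusions of Theorem 1 are unaffected by the choice of scale, and we use the scale $2/\sqrt{1-r^2}$. The limiting pairs $(T,\mathsf V)$ are independent across blocks. Each is given by (8), with $H$ now the threshold statistic.

On $\mathcal E_\zeta$, inequality (9) gives $T\ge(1+\delta-o(1))\sqrt{2\log m}$. The second moment bound in Lemma 3 gives $\mathsf V=q/(1-q)+o(1)$ on the same event. For any fixed $\alpha$ and large $m$, this event therefore implies

$$T>z_{\alpha/(2m)}\{(1-q)\mathsf V/q\}^{1/2}.$$

In each block, $\mathcal E_\zeta$ has probability at least $m^{-(1+\delta)^2/\nu^2+o(1)}$, which is of larger order than $1/m$. The displayed inequality thus holds in at least one block with probability tending to one as $m\to\infty$.

This inequality defines an open set. By Theorem 1 and the portmanteau theorem, the lower limit in $n$ of the probability that some p-value is below $\alpha/m$ also tends to one. On that event Holm's procedure rejects a true hypothesis. ∎

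## Appendix F. Further discussion of the assumptions

Theorem 5 does not contradict the central limit theorem of Vazquez and Nan (2023), which concerns fixed levels. Indeed, part (a) combines an accurate normal limit with an inaccurate tail. In our examples the information matrix is well conditioned on models with a bounded number of proxies, but its full spectrum degenerates as $M$ grows. The condition number of a compound symmetry design also grows with the dimension. We have not determined the worst case for the lasso when the full spectrum is uniformly bounded.

The upper bound in Theorem 2 holds for arbitrary screening rules and any $p$, with bounded model size. The second-order improvement in Theorem 4 is proved under Assumption 4 only. For the statistic studentized by $\widehat V$ we prove a lower bound on the size, and its worst case may be larger.

Finally, Theorems 3–5 are asymptotic in the level, and the second term in Theorem 4 is substantial at moderate $z_\alpha$. The exponent $1/\nu^2$ should therefore not be read as a numerical prediction at a particular threshold.
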